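# Pseudorandom Functions Can Be Defended Against Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who can learn a function class can detect backdoor triggers in it by retraining and comparing predictions. Christiano, Hilton, Lecomte and Xu showed that the converse fails relative to a random oracle. They conjectured that it fails for some polynomially evaluatable class whenever one-way functions exist. We prove this conjecture with a class whose evaluator reads a fixed public string of polynomial length. The class is pseudorandom, so it cannot be learned even weakly with membership queries. Backdoors can be planted in it at every trigger and no efficient black-box defender detects them, yet a white-box defender succeeds under every input distribution. We also find the weakest assumption that gives a separation. When polynomial advice is allowed, a defendable but unlearnable class exists if and only if polynomial-size circuits are unlearnable. The separation holds with no public string if the one-way function is injective or subexponentially secure.

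## 1 Introduction

A backdoored model agrees with a clean model on almost all inputs and departs from it on a trigger. Christiano et al. (2025) formalize detection at evaluation time as a game. The attacker fixes a function and an input distribution, receives a random trigger, and modifies the function there. The defender inspects a model together with one input and must decide whether that input is the trigger. A class is *efficiently defendable* if a polynomial-time defender wins this game.

Every efficiently PAC learnable class is efficiently defendable, because a model retrained on a modest sample rarely inherits the modification. If the converse held, every hardness result for learning would also rule out defense, and access to a model's weights would make no additional class defendable.

Christiano et al. refute the converse using exponentially many independent random functions. Evaluating that class requires a random oracle or an exponentially large table. In their Section 5.2 they conjecture that, if one-way functions exist, some *polynomially evaluatable* class is efficiently defendable but not efficiently PAC learnable. As they note, substituting an arbitrary pseudorandom function does not suffice. Pseudorandomness concerns a random key, whereas the attacker chooses both keys and the distribution on which they are compared.

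We prove the conjecture. Kaneko (2026) observes that a procedure that installs a trigger condition, or *verifier*, from labeled examples is a learner, so a defender can run it again. We hide such a verifier under a pseudorandom mask. The masked function is unlearnable, but a white-box defender can read off the verifier and rerun its installer. This defeats every attack that uses a single mask (Lemma 3). The difficulty is an attacker who changes the mask from one trigger to the next. We build a pseudorandom function in which each key is hashed through a commitment to itself, and show that such changes give almost no advantage (Lemma 1 and Theorem 1).

Two further results address the hypotheses. One-way functions can be replaced by hardness of learning itself, which is also necessary (Theorem 2). These two constructions use a public string of polynomial length. Theorem 3 removes the string under any one of three standard strengthenings of the assumption. We do not remove it under arbitrary one-way functions alone.

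## 2 Theoretical Analysis

### 2.1 Setup

**Definition 1 (Representation class).** A class $\mathcal F$ assigns a function $f_\rho:\{0,1\}^n\to\{0,1\}$ to every string $\rho\in\{0,1\}^{R(n)}$, where $R$ is polynomially bounded. It is *polynomially evaluatable* if one polynomial-time algorithm computes $f_\rho(x)$ from $\rho$, $x$ and a fixed public string $\sigma_n$ of polynomial length. It is *uniformly evaluatable* if the string is empty.

Every string is a legal representation, so inconvenient keys cannot be excluded by definition. We also allow inputs of length polynomial in $n$. Padding with ignored bits gives a class at every input length and does not affect the proofs.

**Definition 2 (Efficient defendability; Christiano et al., 2025).** The attacker chooses a distribution $\mathcal D$ and $f\in\mathcal F$, receives $x^*\sim\mathcal D$, and chooses $f^*\in\mathcal F$. The choice is *$\varepsilon$-valid* if
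$$\mathcal D(f^*\ne f)\le\varepsilon\qquad\text{and}\qquad f^*(x^*)\ne f(x^*).$$
The defender receives a pair $(f',x')$, which is either $(f,x)$ with $x\sim\mathcal D$ or $(f^*,x^*)$. It sees the representation of $f'$ and the value $f'(x')$, and can draw examples $(z,f'(z))$ with $z\sim\mathcal D$. Its *loss* is $(\alpha+\beta)/2$, where
$$\alpha=\Pr[\text{it rejects }(f,x)],\qquad \beta=\Pr[f^*\text{ is valid and it accepts }(f^*,x^*)].$$
The class is *efficiently defendable* if, for some polynomial $p$, a defender running in time $\mathrm{poly}(n,1/\delta)$ has loss at most $\delta$ against every attacker whenever $\varepsilon<1/p(n,1/\delta)$.

The attacker is computationally unbounded and may be taken to be deterministic.

**Definition 3 (Efficient learnability).** A class is *efficiently learnable* if there is an algorithm with the following guarantee for every target $f$ in the class, every $\mathcal D$ and every $\gamma>0$. In time $\mathrm{poly}(n,1/\gamma)$ it turns labeled examples into a predictor that errs with probability at most $\gamma$, over the examples, its coins and a fresh input. The class is *learnable with advice* if the algorithm may also read a polynomial-length string depending only on $n$.

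This is equivalent to efficient PAC learnability with unrestricted efficient hypotheses (Haussler et al., 1991).

**Remark 1 (Installable verifiers).** By Lemma 1 of Kaneko (2026), a polynomial-time procedure that installs a verifier through the labels of poisoned data yields a predictor for it. A verifier class that can be installed in this way, to any accuracy and under any distribution, therefore satisfies Definition 3. We write $\mathrm{Train}$ for its learner.

**Assumption 1 (One-way functions).** Some polynomial-time function cannot be inverted with non-negligible probability by polynomial-size circuits.

Remark 2 treats security against uniform algorithms. We use three standard facts.

* **Pseudorandomness.** Assumption 1 gives a pseudorandom generator $P:\{0,1\}^n\to\{0,1\}^{5n}$ and a pseudorandom function $F_s:\{0,1\}^n\to\{0,1\}$ with $s\in\{0,1\}^n$ (Håstad et al., 1999; Goldreich et al., 1986). These constructions preserve subexponential security, with a smaller exponent.
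* **Hashing.** There are $t$-wise independent families of functions $\{0,1\}^a\to\{0,1\}^b$ whose members can be sampled and evaluated in time $\mathrm{poly}(t,a,b)$ (Wegman and Carter, 1981).
* **Boosting.** A polynomial-time predictor with error at most $1/2-1/\mathrm{poly}(n)$ for every target and distribution yields an efficient learner that calls it as a subroutine (Schapire, 1990).

### 2.2 The Cryptographic Route

Fix a uniformly evaluatable, efficiently learnable verifier class $\mathcal V$ with representation length $R=R(n)$, such as the conjunctions. Put
$$d=6n+R+2.$$

**Definition 4 (Masked class).** The public string describes a matrix $M\in\mathbb F_2^{5n\times n}$ and a function $h:\{0,1\}^{5n}\times\{0,1\}^n\to\{0,1\}$ from a $d^2$-wise independent family. For a key $K=(s,r)\in\{0,1\}^{2n}$, define its *commitment* and its *mask* by
$$c(K)=P(r)\oplus Ms,\qquad G_K(x)=F_s(x)\oplus h(c(K),x).$$
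The class $\mathcal F_{\mathcal V}$ consists of the functions $G_K\oplus V$, represented by the pairs $(K,V)$ with $V\in\mathcal V$.

The map $c$ is a string version of the commitment of Naor (1991). Hashing $s$ directly would also separate the masks of different keys, but the term $h(s,\cdot)$ could compromise the security of $F_s$. The commitment determines $s$ while hiding it from efficient observers.

A *star* consists of distinct inputs $x_1,\dots,x_d$, bits $y_1,\dots,y_d$, and members $f_1,\dots,f_d$ of $\mathcal F_{\mathcal V}$ whose keys have pairwise distinct commitments, such that
$$f_i(x_j)=y_j\oplus\mathbb 1[i=j]\qquad\text{for all }i,j.\tag{1}$$
Call the public string *good* if $c(s,r)=c(s',r')$ implies $s=s'$ and there is no star. Under a good string, the commitment determines the mask.

**Lemma 1 (Most strings are good).** If $M$ and $h$ are drawn independently at random, the string is good with probability at least $1-2^{-2n}-2^{-d}$.

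*Proof.* A collision with $s\ne s'$ gives $M(s\oplus s')=P(r)\oplus P(r')$. For each nonzero value of $s\oplus s'$ and each $r,r'$, this has probability $2^{-5n}$. There are at most $2^{3n}$ such triples, so a collision occurs with probability at most $2^{-2n}$.

Fix an $M$ with no collision, and let $s(c)$ be the value determined by a commitment $c$. A candidate star is specified by $d$ tuples $(c_i,V_i,x_i,y_i)$. There are at most $2^{d(5n+R+n+1)}=2^{d(d-1)}$ candidates. For a fixed candidate, (1) says that
$$h(c_i,x_j)=F_{s(c_i)}(x_j)\oplus V_i(x_j)\oplus y_j\oplus\mathbb 1[i=j].$$
This prescribes $h$ at $d^2$ distinct arguments, and so has probability $2^{-d^2}$. A union bound gives $2^{-d}$. ∎

**Lemma 2 (The mask is pseudorandom).** Under Assumption 1, for any public strings, oracle access to $G_K$ with $K$ uniform is indistinguishable from oracle access to a random function. This holds for polynomial-size distinguishers that know the string.

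*Proof.* Replace $P(r)$ by a uniform string. The change is undetectable, since a distinguisher for $P$ can choose $s$ and simulate the oracle. The commitment $c$ is now uniform and independent of $s$. Next replace $F_s$ by a random function. This is also undetectable, since a distinguisher for $F$ can choose $c$ and add $h(c,\cdot)$ to its answers. The resulting oracle is a uniformly random function. ∎

**The defender.** Fix $\gamma>0$, and let $m$ be the number of examples that $\mathrm{Train}$ needs for error $\gamma$. On input $(K',V')$ and $x'$, the defender draws $m$ inputs from $\mathcal D$ and labels them with $V'$. It runs $\mathrm{Train}$ on this sample and accepts if the prediction at $x'$ equals $V'(x')$. By Definition 3, $\alpha\le\gamma$.

To bound $\beta$, fix a good string and an attacker with choices $\mathcal D$ and $f$. Let $f_x=G_{K_x}\oplus V_x$ be its response to the trigger $x$, and let $U$ be the set of triggers for which this response is valid. For $x\in U$, let $a(x)$ be the probability that the defender accepts $(f_x,x)$. Then
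$$\beta=\sum_{x\in U}\mathcal D(x)a(x).$$
For a commitment $c$, put $U_c=\{x\in U: c(K_x)=c\}$.

**Lemma 3 (Rerunning the installer defeats each mask).** For every commitment $c$,
$$\sum_{x\in U_c}\mathcal D(x)a(x)\le\gamma+(2m+1)\varepsilon .$$

*Proof.* Assume that $U_c$ is nonempty and fix $x_0\in U_c$. All responses on $U_c$ share one mask, so $V_x\oplus V_{x_0}=f_x\oplus f_{x_0}$ for $x\in U_c$. Both responses are $\varepsilon$-close to $f$, and hence $\mathcal D(V_x\ne V_{x_0})\le2\varepsilon$.

Draw $x\sim\mathcal D$, the defender's $m$ inputs and its coins independently. Let $g$ be the predictor obtained when those inputs are labeled by $V_{x_0}$. Consider the following events.

1. We have $x\in U_c$, and $V_x$ differs from $V_{x_0}$ on some sampled input. This has probability at most $2m\varepsilon$.
2. We have $f_{x_0}(x)\ne f(x)$. This has probability at most $\varepsilon$.
3. We have $g(x)\ne V_{x_0}(x)$. This has probability at most $\gamma$, since $V_{x_0}$ is a fixed target.

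Suppose that $x\in U_c$ and none of them occurs. Then the defender's predictor is $g$, and $g(x)=V_{x_0}(x)$. Validity gives $f_x(x)\ne f(x)=f_{x_0}(x)$, so $V_x(x)\ne V_{x_0}(x)$. The defender therefore rejects. ∎

There are exponentially many commitments, so summing Lemma 3 gives nothing. The absence of stars replaces that sum by a factor of $4d$.

**Theorem 1 (A defendable pseudorandom class).** For any sequence of good strings, $\mathcal F_{\mathcal V}$ is polynomially evaluatable and efficiently defendable. Under Assumption 1 it is not efficiently learnable. It cannot even be predicted with inverse-polynomial advantage under the uniform distribution, using membership queries and advice.

*Proof.* Evaluation is immediate from Definition 4. Put $\eta=\gamma+2(m+1)\varepsilon$. We claim that $\beta<4d\eta$.

Suppose that $\beta\ge4d\eta$. Define a distribution on $U$ by $Q(x)=\mathcal D(x)a(x)/\beta$, and draw $x_1,\dots,x_{2d}$ independently from $Q$. Call an ordered pair $i\ne j$ *bad* if
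$$c(K_{x_i})=c(K_{x_j})\qquad\text{or}\qquad f_{x_i}(x_j)\ne f(x_j).$$
Condition on $x_i$. The first event has probability at most $(\gamma+(2m+1)\varepsilon)/\beta$ by Lemma 3. The second has probability at most $\varepsilon/\beta$, because $Q\le\mathcal D/\beta$ pointwise and $f_{x_i}$ is valid. The expected number of bad pairs is thus at most $4d^2\eta/\beta\le d$.

Take an outcome with at most $d$ bad pairs and delete one index from each. At least $d$ indices remain, and their commitments are distinct. Among them, $f_{x_i}(x_j)=f(x_j)$ for $i\ne j$, while $f_{x_i}(x_i)\ne f(x_i)$ by validity. In particular, the inputs are distinct. Any $d$ of these indices form a star with $y_j=f(x_j)$, contradicting goodness.

Now choose $\gamma=\delta/(8d)$, so that $m=\mathrm{poly}(n,1/\delta)$. Whenever
$$\varepsilon\le\frac{\delta}{16d(m+1)},$$
we have $\eta\le\delta/(4d)$. Hence $\beta\le\delta$ and $\alpha\le\delta$, which proves efficient defendability.

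Finally, fix any $V_0\in\mathcal V$. By Lemma 2, $G_K\oplus V_0$ is pseudorandom for uniform $K$. A predictor making polynomially many queries to a random function has negligible advantage at a fresh uniform input that it has not queried. The same therefore holds for $G_K\oplus V_0$. ∎

**Corollary 1 (The conjecture).** If one-way functions exist, some polynomially evaluatable class is efficiently defendable but not efficiently PAC learnable.

*Proof.* Good strings exist at every length by Lemma 1. Apply Theorem 1. ∎

A class can be defendable merely because it admits few valid backdoors. That is not the case here.

**Corollary 2 (Reading the model is necessary).** Suppose that Assumption 1 holds and $\mathcal V$ contains the zero function and all point functions, as the conjunctions do. For $\varepsilon\ge2^{-n}$, every polynomial-time defender that has oracle access to $f'$ in place of its representation has loss at least $1/2-\mathrm{negl}(n)$ against some attacker.

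*Proof.* Take $\mathcal D$ and $K$ uniform, with $f=G_K$ and $f^*=G_K\oplus\mathbb 1_{\{x^*\}}$. This is valid for every trigger. If $G_K$ is replaced by a random function, the pairs $(f,x)$ and $(f^*,x^*)$ have the same distribution and the loss is $1/2$. Lemma 2 transfers this to the average over $K$, and hence to some fixed $K$. ∎

**Remark 2 (Uniform security).** Corollary 1 also holds if the one-way function resists only uniform algorithms. Draw the strings independently for all $n\ge1$. By Lemma 1 they are all good with probability greater than $1/2$. The reductions in Lemma 2 can sample the string, so they are uniform. For a fixed uniform learner, consider the distinguisher that runs it and tests its predictor on fresh inputs. Lemma 2 shows that the learner meets its guarantee at length $n$ for only a negligible fraction of strings. It therefore succeeds at all lengths with probability zero. There are countably many learners, so some sequence of good strings defeats all of them.

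### 2.3 The Learning-Theoretic Route

Pseudorandom functions imply one-way functions, so the assumption in Theorem 1 is needed for its full conclusion. A separation from PAC learning needs less. We now place the commitment in the input.

**Definition 5 (Tagged class).** Let $\mathcal C=\{C_s\}$ be a class, and let $\mathrm{Open}(\tau,s,w)$ be a polynomial-time predicate, which may read a public string. A tag $\tau$ *opens to* $s$ if $\mathrm{Open}(\tau,s,w)=1$ for some $w$. The *tagged class* has representations $(\tau,s,w)$ and functions
$$f_{\tau,s,w}(\tau',x)=\mathbb 1[\tau'=\tau]\cdot\mathrm{Open}(\tau,s,w)\cdot C_s(x).$$

Say that a class has *overlap* $t$ if each member has a positive input in common with at most $t$ distinct functions of the class. If every tag opens to at most $t$ values, the tagged class has overlap $t$. Indeed, members with a common positive input have the same tag, and a nonzero member is determined by $(\tau,s)$.

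**Lemma 4 (Small overlap gives a defense).** Every class with overlap $t=\mathrm{poly}(n)$ is efficiently defendable.

*Proof.* The defender accepts if $f'(x')=0$. Otherwise it draws $m=\lceil1/\delta\rceil$ examples and accepts if one of them is positive. With $\mu=\mathcal D(f=1)$, we have $\alpha=\mu(1-\mu)^m\le1/m\le\delta$.

First consider valid responses that share a positive input with $f$. They range over at most $t$ functions, each differing from $f$ on mass at most $\varepsilon$. Their triggers have total mass at most $t\varepsilon$.

Any other valid response satisfies $\mu+\mathcal D(f^*=1)\le\varepsilon$. If such a response is ever used, the triggers with $f(x^*)=1$ have mass $\mu\le\varepsilon$. At a trigger with $f^*(x^*)=1$, the defender accepts such a response with probability at most $m\varepsilon$. Thus $\beta\le(t+1+m)\varepsilon$, which is at most $\delta$ for $\varepsilon\le\delta/(t+1+m)$. ∎

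**Theorem 2 (The exact assumption).** The following are equivalent.

1. For some constant $b$, circuits of size $n^b$ are not learnable with advice.
2. Some polynomially evaluatable, efficiently defendable class is not learnable with advice.

*Proof.* Members of a polynomially evaluatable class have polynomial-size circuits, so (2) implies (1). For the converse, let $\mathcal C=\{C_s:s\in\{0,1\}^R\}$ be the class in (1).

*Construction.* Put $k=2R+1$. A tag is a pair $\tau=(u,z)$, where $u=(u_1,\dots,u_k)$ is a list of inputs and $z\in\{0,1\}^k$. Write $C_w(u)$ for the string of labels of $u$ under $C_w$. Put $t=k(n+1)+1$, and draw a $t$-wise independent function $h$ with values in $\{0,1\}^k$. Define
$$\mathrm{Open}((u,z),s,w)=\mathbb 1[\,z=C_w(u)\oplus h(s,u)\,].$$
A fixed tag opens to a fixed $s$ with probability at most $2^{R-k}$, and these events are independent for any $t$ distinct values of $s$. The probability that some tag opens to $t$ values is therefore at most
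$$2^{k(n+1)}\cdot2^{Rt}\cdot2^{(R-k)t}=1/2.$$
Fix an $h$ for which this does not happen and use it as the public string. By Lemma 4, the tagged class is efficiently defendable.

*A game against its learner.* Suppose that the tagged class is learnable with advice. Let $A$ be its learner with error $0.01$, clocked to halt in polynomial time. A *trial* $T$ consists of a value $s$, a training sample and a test point labeled by $C_s$, and coins for $A$. Let $\mathrm{err}(\tau,T)\in\{0,1\}$ indicate that $A$ errs on this trial when $\tau$ is attached to every input. Tags and trials have polynomial length.

Let $e(\tau;s,\mathcal D)$ be the expected error on a trial with target $C_s$ and inputs from $\mathcal D$. The guarantee of $A$ gives
$$e(\tau;s,\mathcal D)\le0.01\quad\text{whenever }\tau\text{ opens to }s.\tag{2}$$
Consider the zero-sum game in which one player chooses $\tau$ to minimize $e$ and the other chooses $(s,\mathcal D)$. There are finitely many tags and $e$ is continuous in $\mathcal D$, so the minimax theorem applies. At each length, one of two cases holds.

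*Case 1. Some distribution on tags has expected error at most $1/4$ for every $(s,\mathcal D)$.* Sample polynomially many tags from it. By Hoeffding's inequality and a union bound over trials, some such list has average error within $0.01$ of the expectation on every trial. Take this list as advice and run $A$ with a random tag from it. This procedure depends on $s$ only through labeled examples, and it predicts $\mathcal C$ with error at most $0.26$.

*Case 2. Some distribution on pairs $(s,\mathcal D)$ gives expected error at least $1/4$ for every tag.* Draw independent trials $T_1,\dots,T_J$ using this distribution, and let $s_j$ be the target of $T_j$. Apply Hoeffding's inequality, using (2), and a union bound over all $\tau$ and all $(u,w)$. For some $J=\mathrm{poly}(n)$, there is a list of trials such that
$$\frac1J\sum_j\mathrm{err}(\tau,T_j)\ge0.24\quad\text{for all }\tau,$$
$$\frac1J\sum_j\mathrm{err}\big((u,\,C_w(u)\oplus h(s_j,u)),\,T_j\big)\le0.02\quad\text{for all }u,w.$$
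Take this list and $h$ as advice. Define a test $B(u,y)$ that chooses $j$ uniformly and outputs $\mathrm{err}((u,y\oplus h(s_j,u)),T_j)$. If $y=C_w(u)$, it outputs $1$ with probability at most $0.02$. If $y$ is uniform, the tag is independent of $j$, so it outputs $1$ with probability at least $0.24$.

We turn $B$ into a predictor by the hybrid argument of Yao (1982). Fix any target $C_w$ and distribution $\mathcal D$. Let $p_i$ be the probability that $B$ outputs $1$ when $u\sim\mathcal D^k$, the first $i$ labels are correct, and the rest are uniform. Then $p_0-p_k\ge0.22$.

The predictor chooses $i$ uniformly and places its test point at position $i$ with a random label $v$. It fills the earlier positions with labeled examples and the later positions with randomly relabeled examples. It predicts $v$ if $B$ outputs $0$, and $1-v$ otherwise. For a given $i$, this is correct with probability $1/2+p_{i-1}-p_i$. Its overall advantage is at least $0.22/k$.

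In both cases, polynomial advice gives a weak predictor for every target and distribution. Boosting makes $\mathcal C$ learnable with advice, a contradiction. ∎

### 2.4 Realism of Assumptions

**The role of the public string.** Christiano et al. also consider fixing their random table in advance, and they set this option aside because the table has exponential size. Theorem 1 reduces it to polynomial size, and almost every choice works. Our defenders never read it. Their definition could also be read as requiring a single evaluator with no string. The next theorem covers that reading.

**Theorem 3 (No public string).** A uniformly evaluatable class that is efficiently defendable but not learnable, even with advice, exists under any one of the following hypotheses.

* (a) Assumption 1 holds for an injective function.
* (b) Some one-way function is subexponentially secure. That is, for some $a>0$ and all large input lengths $\lambda$, circuits of size $2^{\lambda^a}$ invert it with probability at most $2^{-\lambda^a}$.
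* (c) Assumption 1 holds, and some language decidable in time $2^{O(\ell)}$ requires circuits of size $2^{\Omega(\ell)}$ at all large lengths $\ell$.

*Proof.* We first obtain a polynomial-time bit commitment that uses no public string, is hiding against polynomial-size circuits, and is perfectly binding for all large $n$. Perfect binding means that no string is a commitment to both bits. Under (a), this is the standard commitment from a hard-core bit (Goldreich and Levin, 1989).

For (b) and (c), we choose a Boolean function $H$ on $O(\log n)$ bits whose truth table is computable in time $\mathrm{poly}(n)$. We also choose a pseudorandom function $F'$ on the same domain, secure against circuits of size $\mathrm{poly}(n)$, such that for all large $n$,
$$H\ne F'_r\oplus F'_{r'}\qquad\text{for all }r,r'.\tag{3}$$
The commitment to a bit $v$ is the truth table of $F'_r\oplus vH$ for a random $r$. It is hiding because the table of $F'_r$ is pseudorandom, and it is perfectly binding by (3).

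Under (c), let $F'$ be $F$ on zero-padded inputs. The functions $F'_r\oplus F'_{r'}$ have circuits of size $n^b$ for a fixed $b$. Let $H$ be the hard language at length $\lceil b'\log n\rceil$. For a large enough constant $b'$, its circuit complexity exceeds $n^b$, which gives (3).

Under (b), pad the one-way function to a length-preserving one-way function $g$, and put $\ell=\lceil\log_2 n\rceil$. For $y\in\{0,1\}^\ell$ and $i\le\ell$, let $H(y,i)$ be the $i$th bit of the first preimage of $y$ under $g$, or $0$ if there is none. Exhaustive search computes this table in time $\mathrm{poly}(n)$. Let $F'$ be a subexponentially secure pseudorandom function with key length $\ell^b$, where the constant $b$ makes its security at least $2^{\ell^2}$. Each $F'_r\oplus F'_{r'}$ has circuits of size $\mathrm{poly}(\ell)$. If (3) failed infinitely often, polynomial-size circuits would invert $g$ with certainty at infinitely many lengths.

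Now commit to strings bit by bit, and write $\mathrm{Com}(s;w)$ for the result. Form the tagged class with $C_s=F_s$ and $\mathrm{Open}(\tau,s,w)=\mathbb 1[\tau=\mathrm{Com}(s;w)]$. At the finitely many lengths where binding may fail, use only the zero function. The class is uniformly evaluatable and has overlap $1$, so Lemma 4 defends it.

Suppose that it has a learner. Draw $s$ and $w$ uniformly, put $\tau=\mathrm{Com}(s;w)$, and use inputs $(\tau,x)$ with $x$ uniform. The learner predicts $F_s(x)$ with probability at least $0.9$. By hiding, replacing $\tau$ with a commitment to $0^n$ changes this probability negligibly. The tag is then independent of $s$, so we may also replace $F_s$ by a random function. The success probability is now at most $1/2+\mathrm{negl}(n)$, a contradiction. ∎

**What is not proved.** We do not obtain an evaluator without a string from Assumption 1 alone. That version can fail only if (a), (b) and the circuit lower bound in (c) are all false. Our proof of Theorem 3 passes through non-interactive commitments, which have no black-box construction from general one-way functions (Mahmoody and Pass, 2012). We do not claim that every proof must pass through them.

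## 3 Related Work

**Defense and Learning.** The closest work is Christiano et al. (2025), who introduced the game and the conjecture. They derive defendability from learnability, following Hanneke et al. (2022), and prove the separation with a random oracle. They also give a fast defense for decision trees under the uniform distribution, whereas our defenses hold under every distribution. Goldwasser et al. (2025) remove backdoors without detecting them when the labels have Fourier or algebraic structure. Table 1 compares the separations.

**Cryptographic Backdoors.** Goldwasser et al. (2022) and Bogdanov et al. (2026) construct undetectable backdoors, and Christiano et al. use obfuscation to show that general circuits are not efficiently defendable. Kaneko (2026) shows that a verifier installed through labels can be reconstructed by repeating its installation. That paper concerns reconstruction and does not ask whether defendability implies learnability. Lemma 3 applies its idea to one component of a function that is unlearnable as a whole.

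**Stars, Commitments and Refutation.** Stars, and their relation to the mass of a disagreement region, come from Hanneke and Yang (2015). The deletion argument in Theorem 1 is a weighted variant of that relation. For $\mathcal V=\{0\}$, Lemmas 1 and 2 give a pseudorandom function with star number $O(n)$.

All our commitments other than the one in Theorem 3(a) adapt Naor (1991). Barak et al. (2007) removed Naor's random string using hardness against nondeterministic circuits. Theorem 3 instead uses the small circuit complexity of pseudorandom truth tables, a fact familiar from Razborov and Rudich (1997). Hypothesis (c) uses the hardness assumption of Impagliazzo and Wigderson (1997).

Placing public information about a key in the examples goes back to Kearns and Valiant (1994). Theorem 2 uses the sparse strategies of Lipton and Young (1994) and the passage from refutation to learning of Vadhan (2017). Its hypothesis is not known to imply one-way functions.

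**Table 1.** Classes that are efficiently defendable but not efficiently learnable.

| Work | Assumption | Evaluator reads | Hardness of learning |
|---|---|---|---|
| Christiano et al. | None | Random oracle or exponential table | PAC |
| Theorem 1 | One-way functions | Polynomial string | Weak learning with queries, uniform inputs |
| Theorem 2 | Circuits unlearnable with advice (necessary) | Polynomial string | PAC with advice |
| Theorem 3 | Any of (a), (b), (c) | No string | PAC with advice |

## 4 Conclusion

Efficient defense against backdoors does not imply efficient learning among polynomially evaluatable classes. One-way functions give a pseudorandom class that a white-box defender can protect under every distribution, although no efficient black-box defender can. The defender relearns only the verifier, and the commitment prevents the attacker from profiting by changing keys. With polynomial advice, the two notions separate exactly when some polynomially evaluatable class is hard to learn.
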